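# THE DIMENSION OF ADMISSIBLE NEURON FAMILIES FOR SPARSE VARIATIONAL GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuron can serve as an inducing cross-covariance of a sparse variational Gaussian process only if it lies in the reproducing kernel Hilbert space (RKHS) of the prior. For ReLU in dimension $d\ge3$, the neurons in any one trace-class RKHS are known to form a null set. We determine exactly which families of neurons such an RKHS can contain. For an activation whose first derivative jump has order $s$, a family is admissible if and only if its kink hyperplanes satisfy a majorizing-measure condition. The critical packing dimension is $2s+1$, whatever the value of $d$. This follows from a two-sided description of the RKHS costs that a prior can assign to all neurons simultaneously. Requiring a continuous kernel produces a second threshold: for $s\ge1$, packing dimension below $2sd/(d-1)$ suffices, and this is sharp when $d\ge2s+1$. In particular, one continuous prior admits every ReLU neuron with two non-zero weights, and no trace-class prior admits all those with three. Finally, every path that moves the kink of a ReLU neuron has infinite length in every trace-class RKHS.

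## 1 INTRODUCTION

The posterior mean of a sparse variational Gaussian process (SVGP) is a weighted sum of inducing cross-covariances. When these are neurons $x\mapsto\sigma(w^\top x+b)$, the mean is a shallow network (Sun et al., 2020; Dutordoir et al., 2021). Anonymous (2026) found a basic obstacle to this construction. If $\sigma$ first jumps in its $s$-th derivative and $d\ge2s+1$, then almost every neuron lies outside the RKHS of any given trace-class prior.

That theorem leaves room for a null set of usable neurons, and many families of interest are null sets. Examples include neurons with small receptive fields, neurons without biases, and the neurons along an optimisation path. We therefore ask: which families of neurons can a single prior admit?

The answer is governed by the *kinks* of the neurons, the hyperplanes on which they fail to be smooth. We prove four results.

- **Priors are equivalent to allocations of variance.** Up to constants, the best cost profiles of trace-class priors are obtained by dividing a unit budget among dyadic cubes of hyperplanes (Theorem 1).
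- **Admissible families have an exact description.** The criterion is a majorizing-measure condition on the kinks, with critical packing dimension $2s+1$ (Theorem 3).
- **Continuous kernels have a second threshold.** Packing dimension below $2sd/(d-1)$ guarantees a continuous kernel. For $d>2s+1$, some family of exactly that dimension has a trace-class prior but no locally bounded kernel (Theorem 4).
- **ReLU kinks cannot move at finite RKHS speed.** This holds even in the plane, where all ReLU neurons are admissible together (Proposition 6).

## 2 BACKGROUND AND RELATED WORK

We recall the link between inducing variables and RKHS norms, and then compare our results with earlier work.

### 2.1 Inducing Variables and RKHS Cost

By the Loève isometry, the cross-covariances of finite-variance inducing variables are the elements of the prior RKHS, and the variance of an inducing variable is the squared norm of its cross-covariance.

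Throughout, $d\ge2$ and $\nu$ is a non-degenerate Gaussian measure on $\mathbb R^d$. A *prior* is a non-zero positive trace-class operator $T$ on $L^2(\nu)$. Its RKHS is $\mathcal H_T=\operatorname{Ran}(T^{1/2})$, with the minimal-preimage norm, extended by $+\infty$ outside $\mathcal H_T$. Let $\Theta=\{(w,b):w\ne0\}$ and $\sigma_\theta(x)=\sigma(w^\top x+b)$. We use the scale-invariant cost of Anonymous (2026),
$$C_T(\theta)=\operatorname{tr}(T)\,\|\sigma_\theta\|_{\mathcal H_T}^2 .$$
For a finite measure $\mu$ with $\int\|\sigma_\theta\|^2_{L^2(\nu)}d\mu<\infty$, their Theorem 2 gives
$$\inf_T\int C_T\,d\mu=\big[\operatorname{tr}(T_\mu^{1/2})\big]^2,\qquad T_\mu=\int\sigma_\theta\otimes\sigma_\theta\,d\mu. \tag{1}$$

### 2.2 RKHS Membership of Function Families

The closest result is Theorem 4 of Anonymous (2026), the almost-everywhere obstruction described above. Its proof shows that (1) diverges on parameter sets of positive volume. We evaluate (1), up to constants, for arbitrary compactly supported measures, including singular ones.

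Schölpple & Steinwart (2023) characterise the Banach function spaces that embed in an RKHS with bounded kernel, using factorisation through Hilbert space. Steinwart (2024) studies when an RKHS contains the paths of a Gaussian process, using sums of square roots of eigenvalues. Both obtain thresholds relating smoothness to the dimension of the domain. Here the domain and activation are fixed, and the family of neurons varies.

### 2.3 Geometric and Multiscale Methods

Our test functions are averaged ridgelets (Candès, 1999). Siegel & Xu (2021) use nearly orthogonal ridge functions to bound the widths of the full ReLU$^s$ dictionary. Dyadic criteria for trace ideals go back to Luecking (1987). Majorizing measures and their duality come from the study of sample boundedness (Fernique, 1975; Talagrand, 1990).

On a finite domain, finding the best bounded kernel is the $\gamma_2$ factorisation problem, which is tied to discrepancy and range searching (Larsen, 2014; Matoušek et al., 2014). Discrepancy methods give uniform approximation rates for ReLU$^s$ networks with unrestricted kinks (Matoušek, 1996; Siegel, 2023). We borrow low-crossing orderings from this literature (Chazelle & Welzl, 1989) and apply them at each scale of an arbitrary kink set.

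## 3 FAMILIES ADMITTED BY A TRACE-CLASS PRIOR

### 3.1 Activations, Kinks and Patches

We assume that
$$\sigma(t)=\rho(t)+\mathbf 1_{\{t>0\}}\,q(t),\qquad q(t)=\sum_{k=s}^N\Delta_k\frac{t^k}{k!},\qquad\Delta_s\ne0. \tag{2}$$
Here $N\ge s\ge0$ are integers with $N>(d+1)/2$, and $\rho\in C^N(\mathbb R)$ has derivatives of orders $0,\dots,N$ of polynomial growth. ReLU and Leaky ReLU have $s=1$, and the standard ELU has $s=2$. A breakpoint away from zero can be absorbed into the bias. Put $\alpha=s+\frac12$.

The kink of $\theta$ is the hyperplane $\{w^\top x+b=0\}$. Hyperplanes form a $d$-dimensional manifold $\mathcal A$, on which we fix any Riemannian metric. For $E\subset\Theta$, let $Z(E)\subset\mathcal A$ be its set of kinks. We call $E$ **admissible** if some prior has $\sigma_\theta\in\mathcal H_T$ for every $\theta\in E$.

For quantitative statements we use local coordinates. After a signed permutation of the inputs, a *patch* is a set
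$$\Theta_0=\{\theta=r(1,v,-a):\ 1/R\le r\le R,\ \ z=(v,a)\in Q_0\},$$
where $R>1$ and $Q_0\subset\mathbb R^{d-1}\times\mathbb R$ is a half-open unit cube. Writing $x=(x_1,x')$, we have
$$\sigma_\theta(x)=\sigma(rL_z(x)),\qquad L_z(x)=x_1+v^\top x'-a.$$
The coordinate $z$ is a bi-Lipschitz chart for the kink, and we identify the two. The interiors of countably many patches cover $\Theta$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $\nu$, $\sigma$ and the patch.

### 3.2 The Cost Profile of a Prior

Let $\mathcal D_j$ be the dyadic subcubes of $Q_0$ of side $\ell_j=2^{-j}$, let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$, and write $\ell(Q)$ for the side of $Q$. An *allocation* is a family $(p_Q)_{Q\in\mathcal D}$ of nonnegative numbers with sum at most one. Its cost at a kink $z$ is
$$V_p(z)=\sum_{Q\ni z}\frac{\ell(Q)^{2s+1}}{p_Q}\in(0,\infty].$$

**Theorem 1** (Equivalence of priors and allocations). *Fix a patch $\Theta_0$.*

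*(a) For every allocation $p$ there is a prior $T$ with $C_T(\theta)\lesssim V_p(z)$ for all $\theta\in\Theta_0$.*

*(b) For every prior $T$ there is an allocation $p$ with $V_p(z)\lesssim C_T(\theta)$ for all $\theta\in\Theta_0$.*

*The constants do not depend on $p$, $T$ or $\theta$.*

For a finite measure $\mu$ on $\Theta_0$ or on $Q_0$, let $\mu(Q)$ be the mass of $\{z\in Q\}$. Define
$$I(\mu)=\sum_{Q\in\mathcal D}\ell(Q)^\alpha\mu(Q)^{1/2},\qquad \Gamma(Z)=\sup_\mu I(\mu),$$
where the supremum is over finitely supported probability measures on $Z\subset Q_0$.

**Corollary 2** (Optimal average and uniform cost). *For every finite Borel measure $\mu$ on $\Theta_0$ and every non-empty $E\subset\Theta_0$,*
$$\operatorname{tr}(T_\mu^{1/2})\asymp I(\mu),\qquad \inf_T\sup_{\theta\in E}C_T(\theta)\asymp\Gamma(Z(E))^2 .$$

Both results are proved in Appendix B. If $Z$ meets $N_j$ cubes of $\mathcal D_j$, Cauchy–Schwarz gives
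$$\Gamma(Z)\le\sum_j\ell_j^\alpha N_j^{1/2}. \tag{3}$$
For $M\ge2$ neurons we have $N_j\le\min(M,2^{jd})$. One prior therefore admits them all at cost $O(M^{1-(2s+1)/d})$ if $d>2s+1$, and $O(\log^2M)$ if $d=2s+1$. Evaluating $I$ at the uniform measure on a dyadic grid shows that both orders are sharp.

### 3.3 An Exact Membership Criterion

Write $\dim_P$ for packing dimension and $\mathcal P^t$ for $t$-dimensional packing measure. Recall that $\dim_PZ$ is the infimum of those $t$ for which $Z$ is a countable union of bounded sets of upper box dimension at most $t$ (Mattila, 1995, Chapter 5).

**Theorem 3** (Majorizing-measure criterion). *A set $E\subset\Theta$ is admissible if and only if there is a Borel probability measure $m$ on $\mathcal A$ such that*
$$U_m(z):=\int_0^1\frac{\varepsilon^{\,s-1/2}}{\sqrt{m(B(z,\varepsilon))}}\,d\varepsilon<\infty\qquad\text{for every }z\in Z(E). \tag{MM}$$
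*Consequently,*
$$\dim_PZ(E)<2s+1\quad\Longrightarrow\quad E\text{ is admissible}\quad\Longrightarrow\quad\mathcal P^{2s+1}(Z(E))=0 .$$

The proof is in Appendix C. The necessity of (MM) uses only polynomial growth of $\sigma$ and the expansion
$$\sigma(t)=P(t)+\Delta_s\,t_+^s/s!+o(|t|^s)\qquad(t\to0), \tag{4}$$
where $P$ is a polynomial of degree at most $s$ and $t_+^0=\mathbf 1_{\{t>0\}}$. It therefore contains Theorem 4 of Anonymous (2026). For ReLU, the exceptional kinks in that theorem have dimension at most three in every input dimension.

Hausdorff dimension cannot replace packing dimension. A dense $G_\delta$ subset of $\mathcal A$ can have Hausdorff dimension zero, but it has packing dimension $d$ and is inadmissible when $d>2s+1$.

## 4 FAMILIES ADMITTED BY A CONTINUOUS KERNEL

The trace controls the prior variance only on average over inputs. To evaluate an SVGP at arbitrary data, one usually asks for a continuous kernel. Call $E$ **continuously admissible** if its neurons lie in the RKHS $\mathcal H_K$ of a continuous kernel on $\mathbb R^d$ with $\int K(x,x)\,d\nu<\infty$. This implies admissibility, but the converse can fail.

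**Theorem 4** (Threshold for continuous kernels). *Let $s\ge1$ and put*
$$t_*=\frac{2sd}{d-1}.$$

*(a) If $\dim_PZ(E)<t_*$, then $E$ is continuously admissible.*

*(b) If $d>2s+1$, there is a compact admissible $E$ with $\dim_PZ(E)=t_*$ whose neurons do not all lie in the RKHS of any locally bounded kernel.*

*(c) If the bias is unrestricted, so that $E=W\times\mathbb R$, then $E$ is continuously admissible if and only if (MM) holds.*

*In (a) and (c), $K(x,x)$ can be chosen of polynomial growth.*

The proof is in Appendix D. The example in (b) contains large clusters of nearly coincident kinks. Each cluster forces a high prior variance somewhere in a thin slab of inputs, and the trace barely registers such slabs.

For $d\le2s$, part (a) applies to all of $\Theta$. For $d=2s+1$ we have $t_*=d$, and $\Theta$ itself shows that (a) is sharp.

For $d>2s+1$, packing dimension decides continuous admissibility exactly when it lies outside $[t_*,2s+1]$. Indeed, fix $t$ in this interval. Adding any family of kink dimension $t$ to the set in (b) gives a negative example. For a positive one, take a countable union of families $W_i\times\mathbb R$ whose kink dimensions increase strictly to $t$, and apply Theorem 3 and part (c).

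Smooth families avoid this ambiguity.

**Corollary 5** (Smooth families). *Let $s\ge1$, and let $Z(E)$ be a countable union of $C^1$ submanifolds with largest dimension $k$. Then admissibility and continuous admissibility are each equivalent to $k\le2s$.*

The neurons with at most $k\le d$ non-zero weights and arbitrary bias have kink dimension $k$. Thus one prior can admit all receptive fields of size two for ReLU, or size four for ELU, and no larger. Fixing the bias at zero allows one more input.

## 5 THE COST OF MOVING A KINK

Inducing parameters are usually optimised, so the dependence of $\sigma_\theta\in\mathcal H_T$ on $\theta$ also matters. The length of a path in $\mathcal H_T$ is the supremum, over partitions, of the sum of the norms of its increments.

**Proposition 6** (Infinite path length). *Let $s\le1$, and let $\theta:[0,1]\to\Theta$ be continuous with non-constant kink. Then $t\mapsto\sigma_{\theta(t)}$ has infinite length in $\mathcal H_T$ for every prior $T$.*

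The proof is in Appendix E. Theorem 4 supplies ReLU inducing variables $u_t$ along any smooth parameter path. If the kink moves, however, they are never Lipschitz in mean square. In particular, $\operatorname{Cov}(u_t,u_{t'})$ cannot be a $C^2$ function of $(t,t')$.

## 6 CONCLUSION

We have characterised the neuron families that a trace-class prior can admit, and determined their optimal cost on each patch. For ReLU the critical kink dimension is three. Continuous kernels are guaranteed below dimension $2d/(d-1)$ and can fail at that value.

Between the two thresholds we have an exact criterion for continuous kernels only for smooth families and for families with unrestricted bias. Our constants depend on $d$, and we make no claim that the priors constructed here have inducing covariances that are easy to compute.

## A RIDGELET TESTS

**Proof overview.** All our lower bounds use one test function per dyadic cube. The test responds to kinks in its cube and much more weakly to kinks a large fixed number of side lengths away. A Bessel inequality limits the total variance that a prior can give to the tests.

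In the appendices, distances in a patch use the supremum norm, and $\langle f,g\rangle=\int fg\,dx$.

**Lemma 7** (Ridgelet tests). *There are bounded functions $g_Q$, $Q\in\mathcal D$, supported in one bounded box $\Omega$, and functions $\Psi_Q$, with the following properties. Write $\ell=\ell(Q)$.*

*(i) $\sum_Q\langle f,g_Q\rangle^2\lesssim\|f\|^2_{L^2(\Omega)}$.*

*(ii) $\Psi_Q=1$ on $Q$. For each $\epsilon>0$ there is $\Lambda$, independent of $Q$, such that $|\Psi_Q(z)|\le\epsilon$ whenever $\operatorname{dist}(z,Q)\ge\Lambda\ell$.*

*(iii) For each fixed $\Lambda'$,*
$$\langle\sigma(rL_z),g_Q\rangle=\Delta_s\,r^s\ell^\alpha\big(\Psi_Q(z)+o(1)\big)\qquad\text{as }r\ell\to0,$$
*uniformly over $Q$, $r>0$ and $z$ with $\operatorname{dist}(z,Q)\le\Lambda'\ell$.*

*Proof.* Choose $\eta\in C_c^\infty(\mathbb R)$ equal to one on $[-d,d]$, with $\int t^k\eta(t)\,dt=0$ for $0\le k<d$. The moments can be corrected on an interval disjoint from $[-d,d]$. Put $\omega=(-1)^{s+1}\eta^{(s+1)}$ and
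$$g_{\ell,\zeta}(x)=\ell^{-1/2}\,\mathbf 1_{[0,1]^{d-1}}(x')\,\omega\big(L_\zeta(x)/\ell\big),\qquad g_Q=\ell^{-d}\int_Qg_{\ell,\zeta}\,d\zeta .$$
Since $Q_0$ is bounded and $\ell\le1$, all the $g_Q$ are supported in a box $\Omega=[-C,C]\times[0,1]^{d-1}$.

**1. Prove the Bessel inequality.** Extend $f\in L^2(\Omega)$ by zero and set $f_\ell(v,a)=\langle f,g_{\ell,(v,a)}\rangle$. With the Fourier kernel $e^{-2\pi i x\cdot\xi}$, the transform of $f_\ell$ in $a$ is $\ell^{1/2}\hat\omega(-\ell\tau)\hat f(\tau,\tau v)$. Jensen's inequality, Plancherel's theorem and the substitution $\xi=(\tau,\tau v)$ give
$$\sum_{Q\in\mathcal D_j}\langle f,g_Q\rangle^2\le\ell_j^{-d}\int_{\mathbb R^d} f_{\ell_j}^2=\int|\hat f(\xi)|^2\,\frac{|\hat\omega(\ell_j\xi_1)|^2}{|\ell_j\xi_1|^{d-1}}\,d\xi .$$
The function $\hat\omega$ vanishes to order at least $d$ at zero and decays rapidly. The fraction is therefore $\lesssim\min(|\ell_j\xi_1|,|\ell_j\xi_1|^{-1})$, whose sum over $j$ is uniformly bounded. This proves (i).

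**2. Define the response.** Let
$$\Psi(v,a)=\int_{[0,1]^{d-1}}\eta(a-v^\top x')\,dx',\qquad \Psi_Q(z)=\ell^{-d}\int_Q\Psi\Big(\frac{z-\zeta}\ell\Big)d\zeta .$$
Then $\Psi=1$ on $[-1,1]^d$. Also $|\Psi(v,a)|\le\|\eta\|_{L^1}/|v|_\infty$, and $\Psi(v,a)=0$ once $|a|-d|v|_\infty$ is large. Hence $\Psi\to0$ at infinity, which proves (ii).

**3. Apply the test to a neuron.** Write $(\tilde v,\tilde a)=(z-\zeta)/\ell$ and $y_0=\tilde v^\top x'-\tilde a$. Substituting $y=L_\zeta(x)/\ell$ for $x_1$ gives
$$\langle\sigma(rL_z),g_{\ell,\zeta}\rangle=\ell^{1/2}\int_{[0,1]^{d-1}}\int\sigma\big(r\ell(y+y_0)\big)\,\omega(y)\,dy\,dx'.$$
Insert (4). The polynomial is annihilated by $\omega$. Integration by parts gives $\int (y+y_0)_+^s\,\omega(y)\,dy=s!\,\eta(-y_0)$. The remainder is uniformly $o((r\ell)^s)$, since $|y+y_0|$ is bounded in terms of $\Lambda'$. Averaging over $\zeta\in Q$ proves (iii). □

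We record two consequences. First take $\epsilon=R^{-2s}/8$ in (ii), and fix a corresponding integer $\Lambda\ge1$. For each $\Lambda'$ and all sufficiently small $Q$,
$$\Delta_s^{-1}\langle\sigma_\theta-\sigma_{\theta'},g_Q\rangle\ge\big(R^{-s}(1-\epsilon)-2\epsilon R^s\big)\ell^\alpha\ge\tfrac12R^{-s}\ell^\alpha \tag{5}$$
whenever $\theta,\theta'\in\Theta_0$, $z\in Q$ and $\Lambda\ell\le\operatorname{dist}(z',Q)\le\Lambda'\ell$.

Second, let $(e_i)$ be an orthonormal basis of $\mathcal H_T$ and put $\lambda_Q=\sum_i\langle e_i,g_Q\rangle^2$. We have $\sum_i\|e_i\|^2_{L^2(\nu)}=\operatorname{tr}T$, and the density of $\nu$ is bounded below on $\Omega$. Thus
$$|\langle f,g_Q\rangle|\le\lambda_Q^{1/2}\|f\|_{\mathcal H_T}\quad(f\in\mathcal H_T),\qquad\sum_Q\lambda_Q\lesssim\operatorname{tr}T. \tag{6}$$

## B EQUIVALENCE OF PRIORS AND ALLOCATIONS

**Proof overview.** Lemma 8 bounds the average cost below by $I(\mu)^2$. It pairs the ridgelet tests with Haar functions adapted to $\mu$, which allows all scales to be summed. Lemma 9 turns these average bounds into one allocation that works at every parameter. For the converse, we cut the activation into smooth pieces and give each cube its own block of features.

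### B.1 Lower Bound

**Lemma 8** (Average cost). *For every prior $T$ and every finitely supported measure $\mu\ge0$ on $\Theta_0$, we have $I(\mu)^2\lesssim\int C_T\,d\mu$.*

*Proof.* Normalise $\operatorname{tr}T=1$, and suppose that $D:=\int C_T\,d\mu<\infty$. Put $J(Q)=\ell(Q)^\alpha\mu(Q)^{1/2}$. The sum $I(\mu)=\sum_QJ(Q)$ is finite because $\mu$ has finite support.

Fix an integer $\kappa$ with $(2\Lambda+3)^d\,2^{-\kappa\alpha}\le\frac12$. Then fix $j_0\ge\kappa$ such that (5) holds with $\Lambda'=2^\kappa$ at all levels $j\ge j_0$.

**1. Bound the coarse levels.** By (4), $\int_{-1}^1\sigma^2>0$. Integrating over $\{x'\in[0,1]^{d-1},\,|L_z(x)|\le R\}$ therefore gives $C_T(\theta)\ge\|\sigma_\theta\|^2_{L^2(\nu)}\gtrsim1$ on the patch. The levels $j<j_0$ contribute $\lesssim\mu(\Theta_0)^{1/2}\lesssim D^{1/2}$ to $I(\mu)$.

**2. Absorb cubes near a heaviest cube.** For $Q\in\mathcal D_j$ with $j\ge j_0$, let $\hat Q\in\mathcal D_{j-\kappa}$ be its ancestor. Let $Q^*\in\mathcal D_j$ be a subcube of $\hat Q$ of largest mass, chosen once for each $\hat Q$. Among cubes of positive mass, call $Q$ *near* if $\operatorname{dist}(Q,Q^*)<\Lambda\ell(Q)$, and *far* otherwise.

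Each $\hat Q$ has at most $(2\Lambda+3)^d$ near cubes, and each satisfies $J(Q)\le2^{-\kappa\alpha}J(\hat Q)$. Near cubes therefore contribute at most $I(\mu)/2$.

**3. Test the far cubes.** For far $Q$, define
$$h_Q=\mu(Q)^{1/2}\Big(\frac{\mathbf 1_{\{z\in Q\}}}{\mu(Q)}-\frac{\mathbf 1_{\{z\in Q^*\}}}{\mu(Q^*)}\Big),\qquad f_Q=\int h_Q(\theta)\,\sigma_\theta\,d\mu\in\mathcal H_T .$$
The function $h_Q$ has mean zero, is supported over $\hat Q$, and satisfies $\|h_Q\|^2_{L^2(\mu)}\le2$.

Divide the far cubes into $\kappa2^{\kappa d}$ classes, according to their level modulo $\kappa$ and their position inside $\hat Q$. Within a class, functions at the same level have disjoint supports. At different levels, the coarser function is constant over the ancestor that supports the finer one. Each class is thus orthogonal in $L^2(\mu)$.

Bessel's inequality, applied to each coordinate of $\sigma_\theta$ in $\mathcal H_T$, gives $\sum_{\rm far}\|f_Q\|^2_{\mathcal H_T}\lesssim D$. Moreover, $f_Q/\mu(Q)^{1/2}$ is an average of differences $\sigma_\theta-\sigma_{\theta'}$ to which (5) applies. By (6) and Cauchy–Schwarz,
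$$\sum_{\rm far}J(Q)\lesssim\sum_{\rm far}|\langle f_Q,g_Q\rangle|\le\sum_{\rm far}\lambda_Q^{1/2}\|f_Q\|_{\mathcal H_T}\lesssim D^{1/2}.$$
Together the three steps give $I(\mu)\le I(\mu)/2+CD^{1/2}$. □

**Lemma 9** (Duality). *Let $S$ be a set with maps $z:S\to Q_0$ and $c:S\to(0,\infty)$. Suppose that $I(\mu)^2\le\int c\,d\mu$ for all finitely supported $\mu\ge0$ on $S$. Then some allocation satisfies $V_p(z(\theta))\le c(\theta)$ for all $\theta\in S$.*

*Proof.* Let $F\subset S$ be finite and non-empty. The series $I$ converges uniformly on the compact set of measures on $F$ with $\int c\,d\mu=1$, so it has a maximiser $\mu$ there. By homogeneity,
$$I(\mu+\varepsilon\delta_\theta)\le(1+\varepsilon c(\theta))^{1/2}I(\mu)\qquad(\theta\in F).$$
Subtract $I(\mu)$, divide by $\varepsilon$, and apply Fatou's lemma as $\varepsilon\downarrow0$. This yields
$$\sum_{Q\ni z(\theta)}\ell(Q)^\alpha\mu(Q)^{-1/2}\le c(\theta)I(\mu)\qquad(\theta\in F). \tag{7}$$
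The allocation $p_Q=\ell(Q)^\alpha\mu(Q)^{1/2}/I(\mu)$ then satisfies $V_p(z(\theta))\le c(\theta)I(\mu)^2\le c(\theta)$ on $F$.

Allocations form a compact set in the product topology, and $p\mapsto V_p(z)$ is lower semicontinuous. The finite intersection property gives one allocation for all of $S$. □

### B.2 Local Features

Choose a smooth $\beta$ equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. By (2), $\sigma=\sum_{j\ge0}\psi_j$ pointwise, where
$$\psi_0=\rho+q\beta,\qquad\psi_j(t)=q(t)\big[\beta(2^jt)-\beta(2^{j-1}t)\big]\quad(j\ge1).$$
For $j\ge1$, $\psi_j$ is supported in $[\ell_j,4\ell_j]$ and satisfies $|\psi_j^{(k)}|\lesssim\ell_j^{s-k}$ for $k\le N$.

Let $\mathcal F$ be the Sobolev space $H^N\big((1/R,R)\times(-1,1)^d\big)$. For an affine map $A:\mathbb R^d\to\mathbb R^d$, define
$$\Phi_{j,A}(x)=\big[(r,u)\mapsto\psi_j(rL_{A(u)}(x))\big]\in\mathcal F .$$
Write $\langle x\rangle=1+\|x\|$.

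**Lemma 10** (Local features). *The map $\Phi_{j,A}$ is continuous and has the following properties, uniformly in $j$ and $A$.*

*(i) If $\theta\in\Theta_0$ and $z\in A([-1,1]^d)$, there is $e\in\mathcal F$ with $\|e\|\lesssim1$ and $\psi_j(rL_z(x))=\langle\Phi_{j,A}(x),e\rangle_{\mathcal F}$ for all $x$.*

*(ii) If $j\ge1$ and $|\nabla_uL_{A(u)}(x)|\lesssim\ell_j\langle x'\rangle$, then $\|\Phi_{j,A}(x)\|\lesssim\ell_j^s\langle x'\rangle^N$.*

*Proof.* Continuity follows from $\psi_j\in C^N$. Since $N>(d+1)/2$, evaluations on the closed box are uniformly bounded functionals on $\mathcal F$. This gives (i).

For (ii), put $G(r,u)=rL_{A(u)}(x)/\ell_j$. Wherever $|G|\le4$, all derivatives of $G$ of positive order are $\lesssim\langle x'\rangle$. The function $t\mapsto\psi_j(\ell_jt)$ is supported in $[1,4]$, and its derivatives through order $N$ are $\lesssim\ell_j^s$. The chain rule gives the bound. □

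For $Q\in\mathcal D_j$ with centre $z_Q$, let $\Phi_Q=\Phi_{j,A}$ with $A(u)=z_Q+\ell_ju/2$. Put $c_0=4R+d$. If $j\ge1$ and $\psi_j(rL_z(x))\neq0$ for some $z\in\overline Q$ and $r\in[1/R,R]$, then $|L_{z_Q}(x)|\le c_0\ell_j\langle x'\rangle$. Hence
$$\|\Phi_Q(x)\|\lesssim\ell_j^s\langle x'\rangle^N\,\mathbf 1\{|L_{z_Q}(x)|\le c_0\ell_j\langle x'\rangle\}\qquad(j\ge1). \tag{8}$$
The remaining feature $\Phi_{Q_0}$ has polynomial growth, with an exponent depending only on $\sigma$ and $N$. Integrating (8) first in $x_1$, and using Gaussian decay in $x'$, we obtain
$$\int\|\Phi_Q\|^2\,d\nu\lesssim\ell(Q)^{2\alpha}\qquad(Q\in\mathcal D). \tag{9}$$

### B.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* For (a), form the orthogonal sum
$$\Phi^p(x)=\bigoplus_Qp_Q^{1/2}\ell(Q)^{-\alpha}\Phi_Q(x). \tag{10}$$
By (9), the map $\mathsf S:e\mapsto\langle\Phi^p(\cdot),e\rangle_{\oplus\mathcal F}$ is Hilbert–Schmidt into $L^2(\nu)$. The operator $T=\mathsf S\mathsf S^*$ satisfies $\operatorname{tr}T\lesssim1$ and $\|\mathsf Se\|_{\mathcal H_T}\le\|e\|$.

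Suppose that $V_p(z)<\infty$. For each $Q\ni z$ take $e_Q$ from Lemma 10(i), and set $e=\bigoplus_{Q\ni z}p_Q^{-1/2}\ell(Q)^\alpha e_Q$. Then $\|e\|^2\lesssim V_p(z)$ and $\mathsf Se=\sum_j\psi_j(rL_z)=\sigma_\theta$. This proves (a). If $V_p$ is infinite everywhere, any prior will do.

For (b), apply Lemma 9 to $S=\{\theta\in\Theta_0:C_T(\theta)<\infty\}$, with $c$ the multiple of $C_T$ supplied by Lemma 8. □

*Proof of Corollary 2.* By Cauchy–Schwarz,
$$\inf_p\int V_p\,d\mu=\inf_p\sum_{Q:\,\mu(Q)>0}\frac{\ell(Q)^{2\alpha}\mu(Q)}{p_Q}=I(\mu)^2 .$$
Theorem 1 and (1) give the first claim. In the second claim, the lower bound is Lemma 8. For the upper bound, apply Lemma 9 with $c\equiv\Gamma(Z(E))^2$, and then Theorem 1(a). □

## C THE MAJORIZING-MEASURE CRITERION

**Proof overview.** We show that admissibility and (MM) each say that the kink set splits into countably many sets with finite $\Gamma$. The majorizing measure is a limit of the maximisers in (7).

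*Proof of Theorem 3.* Admissibility is preserved by countable unions, as one sees from $\sum_i2^{-i}T_i/\operatorname{tr}T_i$. So is (MM), by taking $\sum_i2^{-i}m_i$. We may therefore work in one patch, with $Z=Z(E)$. Splitting $E$ into the sets $\{C_T\le k\}$ and using Corollary 2, we find that $E$ is admissible exactly when $Z$ is a countable union of sets with finite $\Gamma$.

**1. Construct a measure when $\Gamma(Z)<\infty$.** Let finite sets $F_n\subset Z$ increase to a dense subset of $Z$. The derivation of (7) uses only maximality. With $c\equiv1$ it gives probability measures $\mu_n$ on $F_n$ such that
$$\sum_{Q\ni z}\ell(Q)^\alpha\mu_n(Q)^{-1/2}\le\Gamma(Z)\qquad(z\in F_n).$$
Pass to a subsequence converging weakly to a probability measure $m$ on $\overline{Q_0}$.

Given $z\in Z$, choose $z_n\in F_n$ tending to $z$. Let $B_j$ be the closed supremum-norm ball of radius $2\ell_j$ about $z$. For fixed $j$ and large $n$, $B_j$ contains the level-$j$ cube of $z_n$. Since $m(B_j)\ge\limsup_n\mu_n(B_j)$, Fatou's lemma gives $\sum_j\ell_j^\alpha m(B_j)^{-1/2}\le\Gamma(Z)$. The chart is bi-Lipschitz, so $U_m(z)<\infty$.

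**2. Bound $\Gamma$ on the sets $Z\cap\{U_m\le k\}$.** Let $F$ be a finite subset of such a set. Push $m$ forward to a measure $m'$ on $F$ by a nearest-point map in $\mathcal A$. Then $m'(B(z,2\varepsilon))\ge m(B(z,\varepsilon))$ for $z\in F$.

Let $3Q$ be the concentric triple of $Q$. For $z\in F\cap Q$, it contains $F\cap B(z,c\,\ell(Q))$ for a constant $c>0$. Hence
$$\sum_{Q\ni z}\ell(Q)^\alpha m'(3Q)^{-1/2}\lesssim k\qquad(z\in F).$$
For any probability measure $\mu$ on $F$, Cauchy–Schwarz over the cubes meeting $F$ gives
$$I(\mu)^2\le\Big(\sum_Q\ell(Q)^\alpha\frac{\mu(Q)}{m'(3Q)^{1/2}}\Big)\Big(\sum_Q\ell(Q)^\alpha m'(3Q)^{1/2}\Big)\lesssim k\,I(m')\le k\,\Gamma(F).$$
Here the second factor is at most $3^dI(m')$, by subadditivity of the square root. Since $\Gamma(F)$ is finite, it follows that $\Gamma(F)\lesssim k$, uniformly in $F$. This completes the equivalence.

**3. Deduce the dimension statements.** If $Z$ has upper box dimension below $2\alpha=2s+1$, the series (3) converges. Taking countable unions gives the first implication.

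For the second, note that the integral defining $U_m(z)$, restricted to $[\varepsilon/2,\varepsilon]$, is $\gtrsim\varepsilon^\alpha m(B(z,\varepsilon))^{-1/2}$. Thus (MM) forces $m(B(z,\varepsilon))/\varepsilon^{2\alpha}\to\infty$ as $\varepsilon\to0$, for each $z\in Z$. For any $M>0$, the sets
$$Z_n=\{z\in Z:\ m(B(z,\varepsilon))\ge M\varepsilon^{2\alpha}\text{ for all }\varepsilon\le1/n\}$$
therefore increase to $Z$. Disjoint balls centred in $Z_n$ with radii $\varepsilon_i\le1/n$ satisfy $\sum_i\varepsilon_i^{2\alpha}\le1/M$, so $\mathcal P^{2\alpha}(Z_n)\lesssim1/M$. Packing measure is Borel regular, and hence continuous along increasing sequences of arbitrary sets. Letting $n\to\infty$ and then $M\to\infty$ gives $\mathcal P^{2\alpha}(Z)=0$. □

## D CONTINUOUS KERNELS

**Proof overview.** The features (10) can have large norm at an input lying close to many kinks. For (a), we merge cubes whose kinks pass near the same input and let them share one feature. A low-crossing ordering reduces the number of active features from $n$ to about $n^{1-1/d}$. For (b), we place rescaled grids inside every relatively open subset of a Cantor set and use Baire's theorem. For (c), averaging the allocation over the bias spreads the variance evenly.

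A continuous Hilbert-valued map $\Phi$ defines a continuous kernel $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$, whose RKHS contains every function $\langle\Phi(\cdot),e\rangle$. Our kernels will satisfy $K_i(x,x)\le C_i\langle x\rangle^{n_0}$, with $n_0$ depending only on $\sigma$ and $N$. Countably many of them can be combined in the locally uniformly convergent series $\sum_i2^{-i}K_i/C_i$. For (a) and (c) it is thus enough to treat countably many pieces of $E$ separately.

### D.1 Proof of Theorem 4(a)

We use the following theorem (Chazelle & Welzl, 1989; Welzl, 1992). *Any $n$ points of $\mathbb R^d$, $d\ge2$, can be ordered so that, for every closed half-space, at most $C_d\,n^{1-1/d}$ consecutive pairs have exactly one point in the half-space.*

We may assume that $E$ lies in a patch and that $Z(E)$ meets $O(2^{jt})$ cubes of $\mathcal D_j$, for some $t<t_*$. Constants may now depend on $E$. Define $\epsilon>0$ by $3\epsilon=2s-t(1-1/d)$.

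Fix $j\ge1$ and write $\ell=\ell_j$. List the cubes meeting $Z(E)$ as $Q_1,\dots,Q_n$, with their centres $z_1,\dots,z_n$ in a low-crossing order. Repeated halving of $\{1,\dots,n\}$ produces a binary tree of intervals $Y$, of depth at most $jd$.

**1. Cover a slab by few nodes.** For $c\in[c_0,c_0+1]$, let
$$S(x,c)=\{i:\ |L_{z_i}(x)|\le c\,\ell\langle x'\rangle\}.$$
Since $L_z(x)$ is affine in $z$, this set is cut out by two half-spaces. It separates $O(n^{1-1/d})$ consecutive pairs.

Consider the maximal nodes contained in $S(x,c)$. Unless such a node is the root, its parent contains a separated pair. Each pair lies in at most $jd$ nodes, and each node has at most two children. There are therefore $O(jn^{1-1/d})$ maximal nodes.

**2. Make the cover continuous.** Define
$$\chi_Y(x)=\int_{c_0}^{c_0+1}\mathbf 1\{Y\text{ is a maximal node in }S(x,c)\}\,dc\in[0,1].$$
The length of $\{c\in[c_0,c_0+1]:Y\subset S(x,c)\}$ is a continuous function of $\max_{i\in Y}|L_{z_i}(x)|/\langle x'\rangle$. The function $\chi_Y$ is this length minus the corresponding length for the parent, if there is one. So $\chi_Y$ is continuous. Moreover,
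$$\sum_Y\chi_Y(x)^2\le\sum_Y\chi_Y(x)\lesssim jn^{1-1/d},\qquad\sum_{Y\ni i}\chi_Y(x)=1\ \text{ for }i\in S(x,c_0). \tag{11}$$

**3. Give each node one feature.** In the compact set $\bigcup_{i\in Y}\overline{Q_i}$, choose $y_0,\dots,y_d$ spanning a simplex of maximal volume. Put $A_Y(u)=y_0+\sum_{k=1}^du_k(y_k-y_0)$. Replacing $y_k$ by $A_Y(u)$ multiplies the volume by $|u_k|$. By maximality, $A_Y([-1,1]^d)$ contains every $Q_i$ with $i\in Y$.

If $\chi_Y(x)\ne0$, then $|L_z(x)|\lesssim\ell\langle x'\rangle$ on all these closed cubes. In particular,
$$|\partial_{u_k}L_{A_Y(u)}(x)|=|L_{y_k}(x)-L_{y_0}(x)|\lesssim\ell\langle x'\rangle .$$
Lemma 10(ii) thus applies, however large the diameter of the simplex. By (11), the continuous map $\Phi^{(j)}=\bigoplus_Y\chi_Y\Phi_{j,A_Y}$ satisfies
$$\|\Phi^{(j)}(x)\|^2\lesssim j\,n^{1-1/d}\ell^{2s}\langle x\rangle^{2N}\lesssim j\,2^{-3\epsilon j}\langle x\rangle^{2N}. \tag{12}$$

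**4. Represent the neurons.** Let $\theta\in E$, with $z\in Q_i$. For each node $Y\ni i$, take the vector given by Lemma 10(i), and let $e_j$ be the orthogonal sum of these vectors. Then $\|e_j\|^2\lesssim j$, and
$$\langle\Phi^{(j)}(x),e_j\rangle=\psi_j(rL_z(x))\sum_{Y\ni i}\chi_Y(x)=\psi_j(rL_z(x)).$$
The last equality follows from (11), because $\psi_j(rL_z(x))\ne0$ implies $i\in S(x,c_0)$.

Finally, set $\Phi=\Phi_{Q_0}\oplus\bigoplus_{j\ge1}2^{\epsilon j}\Phi^{(j)}$. By (12), this series converges locally uniformly and has polynomial growth. With $e_0$ from Lemma 10(i) for $Q_0$, the vector $e=e_0\oplus\bigoplus_{j\ge1}2^{-\epsilon j}e_j$ has finite norm and satisfies $\langle\Phi(x),e\rangle=\sigma_\theta(x)$ for every $x$. □

### D.2 Proof of Theorem 4(b)

**1. Construct the family.** Take $Q_0=[0,1)^d$ and $\gamma=(d-2s-1)/(2s)>0$, so that $t_*=d/(1+\gamma)$. For integers $j_k$, put
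$$n_k=2^{j_k},\qquad\delta_k=k\,n_k^{-\gamma},\qquad\varepsilon_k=\delta_k/n_k,\qquad\Pi_k=\prod_{i\le k}n_i^d .$$
Choose $j_k$ increasing so quickly that $\delta_1\le\frac12$, $\delta_{k+1}\le\varepsilon_k/2$ and $k\,\Pi_{k-1}=n_k^{o(1)}$. Let $G_k=n_k^{-1}\{0,\dots,n_k-1\}^d$, and define the compact set
$$Z=\Big\{\sum_{k\ge1}\delta_k\zeta_k:\ \zeta_k\in G_k\Big\}.$$
Let $E$ consist of the parameters with $r=1$ and $z\in Z$.

**2. Bound its dimension.** The set $Z$ is covered by $\Pi_{k-1}$ cubes of side $2\delta_k$. Its covering number at scale $\varepsilon$ is therefore $\mathcal N(\varepsilon)\lesssim\Pi_{k-1}\big(1+(\delta_k/\varepsilon)^d\big)$. For $t_*<t<d$ and $\varepsilon_k\le\varepsilon\le\varepsilon_{k-1}$, this gives
$$\varepsilon^t\mathcal N(\varepsilon)\lesssim\Pi_{k-1}\varepsilon_{k-1}^t+\Pi_k\varepsilon_k^t\longrightarrow0,$$
since $\Pi_k\varepsilon_k^t=n_k^{d-(1+\gamma)t+o(1)}$. Hence $\dim_PZ\le t_*$. As $d>2s+1$, we have $t_*<2s+1$, so $E$ is admissible by Theorem 3.

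**3. Find grids of bounded norm.** Suppose that a locally bounded kernel $K$ has $\sigma(L_z)\in\mathcal H_K$ for all $z\in Z$. Closed balls of an RKHS are closed under pointwise limits, and $\sigma$ is continuous. The sets $\{z\in Z:\|\sigma(L_z)\|_{\mathcal H_K}\le M\}$, $M\in\mathbb N$, are therefore closed.

By Baire's theorem, one of them contains a relative neighbourhood of some point $\sum_i\delta_i\zeta_i^*$. For all large $k$ it contains the grid $z^{(k)}+\delta_kG_k$, where $z^{(k)}=(v^{(k)},a^{(k)})=\sum_{i<k}\delta_i\zeta_i^*$.

**4. Magnify the slab.** Define the affine map
$$X_k(y)=\big(\delta_ky_1-(v^{(k)})^\top y'+a^{(k)},\ y'\big).$$
Then $L_{z^{(k)}+\delta_k\zeta}\circ X_k=\delta_kL_\zeta$. All the sets $X_k(\Omega)$ lie in one bounded set, on which $K(x,x)\le K_0$, say.

Let $(e_i)$ be an $\mathcal H_K$-orthonormal basis of the span of the grid neurons. The $e_i$ are continuous, and $\sum_ie_i(x)^2\le K(x,x)$. Each $Q\in\mathcal D_{j_k}$ contains one point $\zeta\in G_k$. Lemma 7(iii) with $r=\delta_k$, followed by Cauchy–Schwarz, gives for large $k$
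$$\delta_k^{2s}n_k^{-2s-1}\lesssim\langle\sigma(\delta_kL_\zeta),g_Q\rangle^2\le M^2\sum_i\langle e_i\circ X_k,g_Q\rangle^2 .$$
Sum over the $n_k^d$ cubes and apply Lemma 7(i). We obtain
$$k^{2s}=\delta_k^{2s}n_k^{d-2s-1}\lesssim M^2\sum_i\|e_i\circ X_k\|^2_{L^2(\Omega)}\le M^2K_0|\Omega|,$$
which is false for large $k$. No such kernel exists. Part (a) now forces $\dim_PZ=t_*$. □

### D.3 Proofs of Theorem 4(c) and Corollary 5

*Proof of Theorem 4(c).* Necessity follows from Theorem 3. Conversely, (MM) gives a prior admitting $E$. Within a patch the kinks form a product $Z'\times A_0$, where $A_0$ is the whole unit interval of offsets. Theorem 1(b) gives an allocation $p$ with $V_p<\infty$ on this product.

A *column* consists of the $2^j$ cubes of $\mathcal D_j$ with the same projection to the $v$ coordinates. Let $\bar p$ be the allocation obtained by averaging $p$ over each column.

**1. Check that the cost remains finite.** Fix $v\in Z'$. There are $M<\infty$ and a set $A_1\subset A_0$ of measure at least $\frac12$ on which $V_p(v,\cdot)\le M$. Let $p_j(a)$ be the weight of the level-$j$ cube containing $(v,a)$. Its column average is $\bar p_j=\int_{A_0}p_j(a)\,da$. Cauchy–Schwarz gives $\frac14\le\bar p_j\int_{A_1}p_j(a)^{-1}da$. Multiplying by $4\ell_j^{2\alpha}/\bar p_j$ and summing shows that $V_{\bar p}(v,a)\le4M$ for every $a\in A_0$.

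**2. Bound the features pointwise.** By (8), only $O(\langle x'\rangle)$ cubes in a column have $\Phi_Q(x)\ne0$. For $j\ge1$, the level-$j$ block of $\Phi^{\bar p}(x)$ in (10) therefore has squared norm
$$\lesssim\langle x\rangle^{2N+1}\sum_{\text{columns}}\ell_j^{-1}\,\bar p_{\text{column}}=\langle x\rangle^{2N+1}\sum_{Q\in\mathcal D_j}p_Q .$$
These bounds are summable in $j$. So $\Phi^{\bar p}$ is continuous and has polynomial growth, and the representation of $\sigma_\theta$ in Appendix B.3 holds at every input. □

*Proof of Corollary 5.* If $k\le2s$, then $\dim_PZ(E)=k<t_*$, and Theorem 4(a) applies. If $k\ge2s+1$, then $\mathcal P^{2s+1}(Z(E))>0$, and Theorem 3 excludes every prior. □

## E INFINITE PATH LENGTH

**Proof overview.** A moving kink visits at least about $1/\ell$ cubes of side $\ell$. Each cube detects one increment of the path, while the total variance available at that scale tends to zero.

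*Proof of Proposition 6.* Restrict to a subinterval on which the path stays in one patch and some coordinate of $z(t)$ changes by $c>0$ between the endpoints. Let $\ell=\ell_j$ be small, and put $n=\lfloor c/((\Lambda+1)\ell)\rfloor$.

For $0\le i\le n$, let $t_i$ be the first time at which this coordinate has advanced by $i(\Lambda+1)\ell$ towards its final value. The cubes $Q^{(i)}\in\mathcal D_j$ containing $z(t_i)$ are distinct. For $i<n$, choose $t_i'\in(t_i,t_{i+1}]$ with $|z(t_i')-z(t_i)|_\infty=(\Lambda+1)\ell$.

We may assume that all increments lie in $\mathcal H_T$, since otherwise the length is infinite. Apply (5) with $\Lambda'=\Lambda+1$, then (6), and then convexity of $\lambda\mapsto\lambda^{-1/2}$. The length is at least
$$\sum_{i<n}\|\sigma_{\theta(t_i')}-\sigma_{\theta(t_i)}\|_{\mathcal H_T}\gtrsim\ell^\alpha\sum_{i<n}\lambda_{Q^{(i)}}^{-1/2}\ge\ell^\alpha n^{3/2}\Big(\sum_{Q\in\mathcal D_j}\lambda_Q\Big)^{-1/2}.$$
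Since $\alpha\le\frac32$, the factor $\ell^\alpha n^{3/2}$ stays bounded away from zero as $j\to\infty$. By (6), $\sum_{Q\in\mathcal D_j}\lambda_Q\to0$. The length is therefore infinite. □
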